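# THE EXACT COST OF PURE DYNAMIC PROGRAMMING FOR PARTITIONING PROBLEMS WITH NONIDENTICAL CAPACITIES

Claude

*Autonomous unpublished manuscript*

A set of $N$ objects with one attribute each is to be divided into groups of bounded cardinality. The cost of a group depends on its cardinality and on its mean or largest attribute. Anily and Federgruen gave conditions under which some optimal partition is consecutive, but found no efficient way to use this when the capacities differ. We determine how many steps the problem requires of a pure dynamic program, i.e., a fixed sequence of additions and minimizations, that is correct for all group costs that are nondecreasing and concave in the attribute. In the worst case over the capacities, the answer is $\exp((\kappa+o(1))\sqrt N)$, where $\kappa=1.3979\ldots$. With a given number of groups and a fixed number $C\ge2$ of distinct capacities, the worst case is $\Theta(N^{C+1}M)$, provided that the largest capacity $M\le N$ exceeds a constant depending on $C$. When the number of groups is given and the capacities sum to $N$, we find the answer for every capacity list to within a factor $\exp(o(\sqrt N))$. We also show that the smallest linear programming description of the feasible consecutive partitions has worst case size $\exp(\Theta(\sqrt N))$. No complexity assumption is used.

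---

Problems in joint replenishment and vehicle routing often call for a partition of objects $1,\dots,N$, numbered by a single attribute, into groups of limited size. Anily and Federgruen (1991) show that the difficulty of such a problem depends on the shape of the group cost function. If the cost is nondecreasing and concave in the aggregate attribute, some optimal partition is *consecutive*: its groups are intervals. If the cost is also concave in the group size and has antitone differences, a simple rule gives an optimal partition into a prescribed number of groups without any cost evaluations.

With identical capacities, a best consecutive partition is found by a shortest path recursion. With nonidentical capacities, the recursion must also remember which capacities have been used. Anily and Federgruen (Section 2, Cases Ic and Id) observe that this leads to exponentially many states in general, and to a polynomial of degree $C+1$ when there are $C$ distinct capacities. These are the two entries of their Table I for which they report no efficient algorithm.

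**Example 1.** Let the capacities be $1,2,\dots,L$. There are $2^L$ sets of used capacities. If the capacities sum to $N$, this is about $\exp(0.98\sqrt N)$. If each capacity occurs twice and the sum is again $N$, there are $3^L$ such multisets, or about $\exp(1.10\sqrt N)$. If slack is allowed, $L$ may be of order $N$, and the count is exponential in $N$.

Such counts describe one recursion. Another might discard most of these states, work from both ends, or combine scattered pieces of the partition in a clever order. Our objective is to find out how much can be gained by any such device. We consider all *pure* dynamic programs, which are fixed sequences of additions and minimizations applied to values of the cost function. Recursions (2) and (3) of Anily and Federgruen are of this kind. For pure programs that are correct for all nondecreasing concave costs, we prove the following.

i. Let the number of groups be given, let $C\ge2$ be fixed, and let the largest capacity $M\le N$ exceed a constant depending on $C$. The worst case number of steps is $\Theta(N^{C+1}M)$. Thus the degree $C+1$ cannot be lowered for large constant $M$, and it must be raised to $C+2$ when $M$ is of order $N$.

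ii. Let the number of groups be given and let the capacities sum to $N$. For *every* such list, the recursion over used capacities is optimal to within a factor $\exp(o(\sqrt N))$.

iii. Over all capacity lists, the worst case number of steps is $\exp((\kappa+o(1))\sqrt N)$, where
$$\kappa=\Big(2\sum_{k\ge1}\ln^2(1+1/k)\Big)^{1/2}=1.3979\ldots .$$

The lower bounds persist when the cost is also required to be concave in the group size. Antitone differences is then the only missing condition for the simple rule mentioned above.

The recursion over used capacities goes back to Held and Karp (1962) and, with repeated items, to Psaraftis (1980). Similar recursions are used to split a tour among the vehicles of a mixed fleet; see Prins, Lacomme and Prodhon (2014).

Pure dynamic programs are also known as tropical circuits. Schnorr (1976) and Jerrum and Snir (1982) developed the basic lower bound methods, which give tight results for convolution, assignment and traveling salesman problems. Jukna (2015, 2023) surveys the subject, and Kluk and Nederlof (2025) treat graphs of bounded pathwidth. We know of no earlier bounds of this kind for capacitated consecutive partitions.

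From Jerrum and Snir we take the pruning of a program, and the idea of bounding how many solutions one addition can serve. Two further difficulties arise here. The group costs are tied together by concavity, and an addition may join sets of objects that are interleaved in an arbitrary way. The constant $\kappa$ comes from an extremal problem that Buttkewitz et al. (2012) solved in their work on the iterated divisor function.

The paper is organized as follows. Section 1 gives the notation, and Section 2 turns the question into a combinatorial one. Sections 3–5 prove i–iii, and Sections 3 and 5 also cover a variable number of groups. Section 6 treats linear programming formulations and discusses the scope of the results.

## 1. NOTATION

Let $X=\{1,\dots,N\}$, with attributes $0<r_1\le\dots\le r_N$. The capacities are positive integers $M_1\le M_2\le\cdots$, none larger than $N$. A partition of $X$ into $L$ nonempty groups of sizes $m_1\le\dots\le m_L$ is *feasible* if $m_l\le M_l$ for $l=1,\dots,L$. When $L$ is *given*, the capacity list has $L$ entries. When $L$ is *variable*, the list has $N$ entries and any $L$ is allowed. We assume that a feasible partition exists, and write $\mathcal P$ for the family of feasible consecutive partitions.

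A group of size $m$ costs $f(\theta,m)$, where $\theta$ is its mean attribute in Problem $\mathbf P^1$ and its largest attribute in Problem $\mathbf P^2$. Let $V(f)$ be the least total cost of a feasible partition. All results below hold for both problems.

Let $F_1$ be the class of functions $f$ that are nondecreasing and concave in $\theta$. For $f\in F_1$, the value $V(f)$ is attained in $\mathcal P$ (Anily and Federgruen, Lemma 1 and Theorem 7). Put $h(\Theta,m)=f(\Theta/m,m)$. Let $G\subset F_1$ consist of the smooth functions on the open positive quadrant with
$$f_\theta>0,\qquad f_{\theta\theta}<0,\qquad f_{mm}<0,\qquad h_{mm}<0. \tag{1}$$

**Definition 1.** A *pure dynamic program*, or *program*, is a finite sequence of steps. Each step is an input, the sum of two earlier steps, or the minimum of two earlier steps. One step is designated as the output. The *size* of the program is its number of steps.

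A program *solves* an instance over a class of functions if its inputs are real constants and values of $f$ at fixed points, and its output is $V(f)$ for every $f$ in the class. The program may depend in any way on the attributes and the capacities, but not on $f$.

A *derivation* is a tree obtained by starting at the output and following one operand of each minimum and both operands of each sum, until inputs are reached. A step may occur at several nodes of the tree. The output equals the minimum, over all derivations, of the sum of the leaves.

**Definition 2.** Consider a program whose inputs are the constant $0$ and variables $z_I$ indexed by the intervals $I\subseteq X$. The leaves of each derivation yield a multiset of intervals. The program *generates* a family $\mathcal Q$ of consecutive partitions if the multisets so obtained are exactly the members of $\mathcal Q$. Let $S(\mathcal Q)$ be the least size of such a program, and let $S=S(\mathcal P)$.

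Our upper bounds use acyclic networks whose arcs are labeled by intervals. Suppose that the paths from the source to the terminal nodes yield exactly $\mathcal Q$. The shortest path recursion then generates $\mathcal Q$ with $O(1)$ steps per arc.

We identify a consecutive partition with its 0–1 incidence vector, indexed by the intervals. A *face* of a family is the set of its members that minimize some linear function.

## 2. TWO PROPERTIES OF PURE DYNAMIC PROGRAMS

The first lemma shows that $S$ is exactly the number of steps needed for the worst attributes, over $F_1$ as well as over $G$.

**Lemma 1.**

a. *If $\mathcal Q'$ is a face of $\mathcal Q$, then $S(\mathcal Q')\le S(\mathcal Q)$.*

b. *For any attributes, some program of size $S$ solves the instance over $F_1$.*

c. *If $r_j=j$ for all $j$, every program that solves the instance over $G$ has size at least $S$.*

**Proof.** a. Give the inputs numerical values. Whenever the two operands of a minimum have different values, replace that step by the smaller operand. We call this *pruning*. By induction over the steps, the surviving derivations are exactly those of least value. Now take as values the coefficients of the linear function that defines $\mathcal Q'$.

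b. In a program that generates $\mathcal P$, replace $z_I$ by the cost of $I$.

c. Let $p_I$ be the point $(\theta,m)$ of the interval $I$. These points are distinct. Define
$$f^0(\theta,m)=m-e^{-\theta}v(m),$$
where $v(m)=2\sqrt e\,\sinh(m/2)$ for $\mathbf P^1$ and $v(m)=e^m-1$ for $\mathbf P^2$. In both cases the interval $\{i+1,\dots,j\}$ costs $j-i+e^{-j}-e^{-i}$. Hence all consecutive partitions have the same cost $V_0$.

We have $v(0)=0$ and $v,v',v''>0$ for $m>0$, so that $mv'>v$. The first three inequalities in (1) are immediate for $f^0$, and
$$h^0_{mm}=-e^{-\Theta/m}\Big(\frac{\Theta^2v}{m^4}+\frac{2\Theta(mv'-v)}{m^3}+v''\Big)<0 .$$
Thus $f^0\in G$.

Consider a program that solves the instance over $G$. For each $I$, choose a smooth function $b_I$ with compact support in the open quadrant and $b_I(p_I)=1$. Let it vanish at all other points $p_J$ and at all other points read by the program. The inequalities (1) are strict and the supports are compact. Therefore $f^z=f^0+\sum_I z_Ib_I$ belongs to $G$ for all sufficiently small vectors $z$, and
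$$V(f^z)=V_0+\min_{\chi\in\mathcal P}\chi\cdot z .$$

Under $f^z$, a derivation $\tau$ has value $c_\tau+a_\tau\cdot z$, where the integer vector $a_\tau$ counts its leaves $f(p_I)$. Taking $z=0$ shows that $\min_\tau c_\tau=V_0$. There are finitely many derivations, so
$$\min\{a_\tau\cdot z: c_\tau=V_0\}=\min_{\chi\in\mathcal P}\chi\cdot z$$
for all small $z$, and by homogeneity for all $z$.

The sets $\{a_\tau:c_\tau=V_0\}$ and $\mathcal P$ therefore have the same convex hull. This hull lies in the unit cube, so each of its integer points is an extreme point and belongs to both sets. The two sets are thus equal. Prune the program at $f^0$, replace each input $f(p_I)$ by $z_I$, and replace all other inputs by $0$. The result generates $\mathcal P$. ∎

Next, fix some disjoint classes of group sizes. The *count* of a collection of intervals is the vector that lists how many of them belong to each class.

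**Lemma 2.** *Let a program generate a family $\mathcal Q$ whose members all have the same count, and let $g$ be a sum that occurs in some derivation. There are disjoint sets $U_1,U_2,U_3$ with union $X$, and vectors $\nu_1,\nu_2,\nu_3$, with the following property. At every occurrence of $g$ in a derivation, the intervals below its first operand, those below its second operand, and the remaining ones partition $U_1$, $U_2$ and $U_3$, and have counts $\nu_1$, $\nu_2$ and $\nu_3$, respectively.*

**Proof.** Take two occurrences of $g$. Replace the subtree of the first operand at one occurrence by the corresponding subtree at the other. The result is a derivation, so it yields a partition of $X$ with the common count. Hence the two subtrees cover the same objects and have the same count. The same holds for the second operand, and then for the remaining intervals by complementation. ∎

A partition *conforms* to $g$ if each of its groups lies in a single $U_i$, and the groups in $U_i$ have count $\nu_i$ for $i=1,2,3$. An object $j$ is a *change* of $g$ if $j$ and $j+1$ lie in different sets $U_i$. In a conforming partition, a group ends at every change.

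## 3. WHEN THE NUMBER OF CAPACITY LEVELS IS FIXED

Let the distinct capacities be $\mu_1<\dots<\mu_C=M$, and put $\mu_0=0$. *Class $c$* consists of the sizes in $(\mu_{c-1},\mu_c]$. Let $L_c$ be the number of capacities that are at most $\mu_c$. A partition into an allowed number $L$ of groups is feasible if and only if
$$\#\{l:m_l\le\mu_c\}\ \ge\ \min(L,L_c),\qquad c=1,\dots,C. \tag{2}$$
Put $d=C$ if $L$ is given and $d=C-1$ if $L$ is variable. In this section, counts refer to the first $d$ classes, and implied constants depend on $C$ only.

**Theorem 1.**

a. *Every list with $C$ levels and largest capacity $M$ has $S=O(N^{d+1}M)$.*

b. *Let $d\ge1$. There is a constant $M_0(C)$ such that, whenever $N\ge M\ge M_0(C)$, some list with $C$ levels and largest capacity $M$ has $S=\Omega(N^{d+1}M)$ if $d\ge2$, and $S=\Omega(N^2)$ if $d=1$.*

**Proof.** a. Let a node record the number of objects covered so far, the count of the groups used, and whether a group of class $C$ has been used. There are $O(N^{d+1})$ nodes, each with at most $M$ outgoing arcs.

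This information decides feasibility. That is clear when $L$ is given, so let $L$ be variable. Condition (2) for $c=C$ holds automatically. If no group of class $C$ is used, the count determines $L$. Otherwise the left side of (2) is less than $L$ for $c<C$, and (2) says that it is at least $L_c$.

b. We construct a large family of partitions and show that each sum serves few of them.

*Step 1: Patterns.* Let $\mu_c=2c+2$ for $c<C$, and let $\mu_C=M>2C+2$. The sizes 2 and 4 are in class 1, and the size $2c+2$ is in class $c$. Put
$$K=5d,\qquad t_k=\sum_{c=1}^C(c+1)k^{c-1}\quad(k=1,\dots,K),\qquad R=t_K,\qquad P=4R .$$
Pattern $B$ consists of $R$ groups of size 4. Pattern $A_k$ consists, in a fixed order, of $t_k$ groups of size 2, $R+1-t_k$ groups of size 4, and $k^{c-1}$ groups of size $2c+2$ for each $c=2,\dots,C$.

Every pattern covers exactly $P$ objects and uses only even sizes. The counts of $B$ and $A_k$ are $\beta$ and $\beta+\gamma_k$, where
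$$\beta=(R,0,\dots,0),\qquad \gamma_k=(1,k,\dots,k^{d-1}).$$
Any $d$ of the vectors $\gamma_k$ form a Vandermonde matrix and are linearly independent.

*Step 2: The family.* Let $T$ be the largest odd integer not exceeding $N/K$. Divide the first $KT$ objects into $K$ blocks of length $T$, and make the other objects singletons. Put
$$Q=\lfloor T/(2P)\rfloor,\qquad Y=\{y\in\mathbb Z:\ 2C+2<T-Py\le\min(M,T/2)\}.$$
If $M_0(C)$ is large enough, then $Q=\Omega(N)$ and $|Y|=\Omega(M)$. Every $y\in Y$ is at least $Q$.

For each $k$, choose $x_k\in\{1,\dots,Q\}$ and $y_k\in Y$. Fill block $k$ with $x_k$ copies of $A_k$, then one group of size $T-Py_k$, and then $y_k-x_k$ copies of $B$. We call the middle group the $k$th *switch*. It belongs to class $C$, and it is the only group of odd size in its block.

This gives $(Q|Y|)^K$ distinct partitions. Their counts equal $\sum_k(x_k\gamma_k+y_k\beta)$ plus a fixed vector. Let $(n_1,\dots,n_d)$ be the most frequent count, and let $\mathcal H$ consist of the constructed partitions with this count. All $n_c$ are positive, and
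$$|\mathcal H|\ge (Q|Y|)^K/(N+1)^d. \tag{3}$$
The capacity list has $n_c$ copies of $\mu_c$ for $c\le d$. If $L$ is variable, complete it to $N$ entries with copies of $M$. The list has $C$ levels, and $\mathcal H\subseteq\mathcal P$ by (2).

*Step 3: Fixing the count.* Pass to the face of $\mathcal P$ whose members use only intervals that occur in $\mathcal H$. None of these intervals crosses the end of a block. Since $T$ is odd, every member of the face contains a switch, and thus a group of class $C$. By (2), it has at least $L_c$ groups of size at most $\mu_c$, for each $c<C$.

Pass to a further face by minimizing the sum of these $C-1$ numbers. The resulting family $\mathcal Q$ contains $\mathcal H$, and all its members have count $(n_1,\dots,n_d)$. By Lemma 1a, it suffices to bound the size of a program that generates $\mathcal Q$.

*Step 4: Choosing a sum.* For $\chi\in\mathcal H$, take a derivation of $\chi$ and a lowest node with at least $2d$ switches below it. This node is a sum $g$. Each operand has between $1$ and $2d-1$ switches, and one of them has at least $d$. At least $5d-(4d-2)\ge d$ switches are not below $g$.

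Assign $\chi$ to $g$. By Lemma 2, $\chi$ conforms to $g$. Two of the sets $U_i$ contain at least $d$ of its switches each, and the third contains at least one.

*Step 5: Counting.* Let $\chi$ and $\chi'$ be assigned to the same sum $g$. Measure positions from the start of block $k$, and put
$$u=P\min(x_k,x_k'),\qquad w=T-P\min(y_k-x_k,\ y'_k-x'_k).$$
Within the block, the two partitions agree up to position $u$ and after position $w$. Groups before a switch end at even positions. The switch and the groups after it end at odd positions. Hence a position at which groups of both partitions end is either even and at most $u$, or odd and at least $w$.

It follows that $g$ has no change strictly between $u$ and $w$. The objects $u+1,\dots,w$, which include both switches, lie in a single $U_i$.

The set $J_i$ of indices of the switches in $U_i$ is therefore the same for all partitions assigned to $g$. Moreover, within $U_i$, the partitions $\chi$ and $\chi'$ differ only in the blocks $k\in J_i$, and all their differences in those blocks lie in $U_i$. Both have count $\nu_i$ there, so
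$$\sum_{k\in J_i}(x_k\gamma_k+y_k\beta)=\sum_{k\in J_i}(x'_k\gamma_k+y'_k\beta),\qquad i=1,2,3. \tag{4}$$

Fix $\chi'$. The three systems (4) involve disjoint sets of unknowns. If $|J_i|\ge d$, system $i$ determines any $d$ of its unknowns $x_k$ from the others. For the remaining system, choose one $k\in J_i$. If $d\ge2$, the vectors $\gamma_k$ and $\beta$ are independent, so both $x_k$ and $y_k$ are determined by the other unknowns. If $d=1$, then $x_k$ is determined.

Put $W=Q|Y|$ if $d\ge2$ and $W=Q$ if $d=1$. At most $(Q|Y|)^K/(Q^{2d}W)$ partitions are assigned to $g$. By (3), the number of sums is at least
$$Q^{2d}W/(N+1)^d=\Omega(N^dW).\qquad∎$$

## 4. WHEN THE CAPACITIES LEAVE NO SLACK

In this section $L$ is given and $\sum_lM_l=N$. We call such a list *tight*. Every feasible partition then has exactly the sizes $M_1,\dots,M_L$. If the value $m$ occurs $n_m$ times in the list, the number of submultisets of the list is
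$$D=\prod_m(n_m+1).$$
The list has at most $\sqrt{2N}$ distinct values.

Theorem 2 shows that $D$ governs the size of the best program. We first need estimates for $D$. Let $a_k=\ln(1+1/k)$, and let $y_k$ be the number of values $m$ with $n_m\ge k$, so that $\ln D=\sum_ka_ky_k$. The next lemma is essentially Lemma 3.3 of Buttkewitz et al.; we include the short argument.

**Lemma 3.** *Every list with sum $N$ satisfies $\ln D\le\kappa\sqrt N$, and $\sum_{k>q}a_ky_k\le\sqrt{2N/q}$ for every integer $q\ge1$. The largest value of $\ln D$ over these lists is $(\kappa-o(1))\sqrt N$.*

**Proof.** We have $N\ge\sum_k(1+2+\dots+y_k)\ge\frac12\sum_ky_k^2$. Both inequalities follow from the Cauchy–Schwarz inequality, since $\sum_ka_k^2=\kappa^2/2$ and $\sum_{k>q}a_k^2\le1/q$.

For the last claim, fix $q$, let $N$ be large, and put $t=2\sqrt N/\kappa$. For each $k\le q$, place one copy of each of $1,\dots,\lfloor ta_k\rfloor-1$ in the list. The sum is at most $t^2\sum_ka_k^2/2=N$. Add ones until it equals $N$. Then
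$$\ln D\ge t\sum_{k\le q}a_k^2-2q.$$
Divide by $\sqrt N$, and let first $N$ and then $q$ tend to infinity. ∎

For the lower bound we arrange the groups at random. A uniformly random order is unsuitable, because it spreads the groups of each size too evenly. We use the classical Pólya distribution instead.

Let $w(\alpha,t)=\alpha(\alpha+1)\cdots(\alpha+t-1)/t!$, with $w(\alpha,0)=1$. This is the coefficient of $z^t$ in $(1-z)^{-\alpha}$. Distribute $n$ identical items over $K$ slots, so that the occupancies $(t_1,\dots,t_K)$ have probability
$$\frac1{n+1}\prod_{s=1}^Kw(2/K,t_s). \tag{5}$$
These probabilities sum to one, since the coefficient of $z^n$ in $(1-z)^{-2}$ is $n+1$.

**Lemma 4.** *Give each slot a fixed label $0$, $1$, $2$ or $3$, and suppose that each label $i$ is carried by a fraction $p_i\le1/2$ of the slots. Let $u_1,u_2,u_3$ be nonnegative integers with sum $n$. Under (5), the probability that the slots labeled $i$ hold at most $u_i$ items in total, for each $i=1,2,3$, is at most*
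$$\frac{1+2p_0(n+1)^3}{n+1}.$$

**Proof.** Multiplying generating functions shows that the totals $(t_0,\dots,t_3)$ for the four labels have probability $(n+1)^{-1}\prod_iw(2p_i,t_i)$. For $0\le\alpha\le1$ and $t\ge1$ we have $w(\alpha,t)\le\alpha\le1$. Exactly one admissible vector has $t_0=0$, and its probability is at most $1/(n+1)$. There are at most $(n+1)^3$ others, each of probability at most $2p_0/(n+1)$. ∎

**Theorem 2.** *Uniformly over all tight lists,*
$$D\,e^{-o(\sqrt N)}\ \le\ S\ \le\ O(\sqrt N\,D).$$

**Proof.** For the upper bound, take the submultisets of the list as nodes. An arc adds one capacity, together with the next interval of that size. Each node has at most $\sqrt{2N}$ outgoing arcs.

For the lower bound, let $N$ be large, and put
$$\lambda=\ln N,\qquad q=\lfloor\lambda^{1/8}\rfloor,\qquad K=\lceil\lambda^{-1/4}\sqrt N\rceil,\qquad b=\lceil\lambda^{-3/4}\sqrt N\rceil .$$
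Let
$$\Delta=K\ln(q+1)+\sqrt{2N/q}=o(\sqrt N).$$
If the list has fewer than $K$ distinct values, then $\ln D\le\Delta$ by Lemma 3, and there is nothing to prove.

*Step 1: A random partition.* Choose $K$ distinct sizes, and designate one group of each as a *spacer*. For every other size $m$, designate $\min(n_m,q)$ groups as *free*. By Lemma 3,
$$D':=\prod_{m\text{ not a spacer size}}\big(\min(n_m,q)+1\big)\ \ge\ De^{-\Delta}. \tag{6}$$
Place all undesignated groups at the end of $X$, in a fixed order. The spacers and free groups number $L'\le q\sqrt{2N}$. Together they will cover the first $N'$ objects, say.

Arrange them in $K$ successive slots. Slot $s$ begins with the spacer of size $\pi(s)$, where $\pi$ is a uniformly random ordering of the spacer sizes. The free groups of each size are distributed over the slots according to (5), independently of the other sizes and of $\pi$. Within a slot, they follow the spacer in nondecreasing order of size. This defines a random $\chi\in\mathcal P$.

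*Step 2: Choosing a sum.* Consider a program that generates $\mathcal P$. Lemma 2 applies, with each size forming its own class. In a derivation of $\chi$, take a lowest node with more than $K/2$ spacers below it. This node is a sum $g$, and the following event occurs:

$E_g$: $\chi$ conforms to $g$, and each of $U_1,U_2,U_3$ contains at most $K/2$ spacers.

The events $E_g$ thus cover the sample space. It suffices to show that $\Pr(E_g)\le e^{o(\sqrt N)}/D$ for each fixed $g$. Call a slot *mixed* if its objects do not all lie in one $U_i$. We distinguish two cases.

*Step 3: At least $b$ slots are mixed.* Condition on the distribution of the free groups over the slots. Only $\pi$ remains random. Let $j_1<\dots<j_a$ be the changes of $g$ that are smaller than $N'$; they do not depend on $\chi$. If $\chi$ conforms to $g$, they are the last objects of certain groups, with ranks $l_1<\dots<l_a\le L'$ from the left.

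There are at most $2^{L'}$ possible sets of ranks. Fix one. It determines which slots are mixed, and each mixed slot contains one of these groups. If the group of rank $l_i$ lies in slot $s$, then $j_i$ equals $\pi(1)+\dots+\pi(s)$ plus a number fixed by the conditioning.

Hence, for at least $b$ prescribed values of $s$, the size $\pi(s)$ must take a value determined by $\pi(1),\dots,\pi(s-1)$. Given these earlier sizes, this has probability at most $1/(K-s+1)$. A product of $b$ such factors with distinct $s$ is at most $1/b!$.

This case therefore contributes at most $2^{L'}/b!$ to $\Pr(E_g)$. Now $\ln b!\sim\frac12\lambda^{1/4}\sqrt N$, whereas $L'\le\lambda^{1/8}\sqrt{2N}$. For large $N$, the contribution is at most $e^{-\kappa\sqrt N}\le1/D$.

*Step 4: Fewer than $b$ slots are mixed.* Label a slot $0$ if it is mixed, and $i$ if it lies in $U_i$. Every slot has a spacer, so on $E_g$ the label fractions satisfy $p_1,p_2,p_3\le1/2$. Also $p_0\le b/K\le1/2$. There are at most $4^K$ labelings with these properties. We bound the probability that $E_g$ occurs together with any one of them.

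Consider a size with $n\le q$ free groups. On $E_g$, the number $u_i$ of these groups in $U_i$ is fixed by $g$. It is the corresponding entry of $\nu_i$, less the number of undesignated groups of that size in $U_i$. We may assume that the $u_i$ are nonnegative and sum to $n$, since otherwise $E_g$ is impossible.

The slots labeled $i$ must hold at most $u_i$ of these groups, for $i=1,2,3$. For a fixed labeling, these necessary conditions are independent events for different sizes. By Lemma 4, the present case contributes at most
$$\frac{4^K}{D'}\exp\Big(\frac{2b}{K}(q+1)^3\sqrt{2N}\Big).$$
Here $K=o(\sqrt N)$ and $(b/K)(q+1)^3=O(\lambda^{-1/8})$. By (6), the contribution is at most $e^{o(\sqrt N)}/D$. ∎

## 5. WHEN THE CAPACITIES ARE ARBITRARY

With slack, the number of submultisets of the list can be exponential in $N$, as in Example 1. We now show that almost all slack can be removed at little cost, so that tight lists are essentially the hardest.

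**Theorem 3.** *Whether $L$ is given or variable, the largest value of $S$ over all capacity lists is*
$$\exp\big((\kappa+o(1))\sqrt N\big).$$

**Proof.** For given $L$, the lower bound follows from Theorem 2 and Lemma 3. For variable $L$, extend a tight list to $N$ entries by repeating its largest value. The members of $\mathcal P$ with the fewest groups are exactly the feasible consecutive partitions of the tight list. They form a face, and Lemma 1a applies.

For the upper bound, first let $L$ be given. Put $\varepsilon=N^{-1/4}$, and consider the grid of integers $\lfloor(1+\varepsilon)^t\rfloor$, $t=0,1,\dots$. For a positive integer $m$, the least grid value $m^+\ge m$ satisfies $m^+\le(1+\varepsilon)m$.

A *profile* is a nondecreasing sequence $(\rho_1,\dots,\rho_L)$ of grid values with sum at most $(1+\varepsilon)N$. A profile is determined by the multiplicities of $O(\varepsilon^{-1}\ln N)$ grid values. Hence there are at most $\exp(O(N^{1/4}\ln^2N))$ profiles.

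For each profile, form the reduced list $M'_l=\min(M_l,\rho_l)$. A partition that is feasible for a reduced list is feasible for the original list. Conversely, a feasible partition with sizes $m_l$ is feasible for the reduced list of the profile $\rho_l=m_l^+$. Thus $\mathcal P$ is the union of the families of the reduced lists.

A reduced list has sum at most $(1+\varepsilon)N$. By Lemma 3, it has at most $\exp(\kappa\sqrt{(1+\varepsilon)N})$ submultisets. Build a network with nodes $(j,A)$, where $0\le j\le N$ and $A$ is a submultiset. An arc adds an interval $\{j+1,\dots,j'\}$ and one unused capacity that is at least $j'-j$. Each node has at most $N^2$ outgoing arcs.

The groups of a partition can be matched to the capacities if and only if their sorted sizes satisfy $m_l\le M'_l$. The paths from $(0,\emptyset)$ to the node with $j=N$ and all capacities used therefore yield exactly the family of the reduced list.

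Join the networks of all profiles at their sources. The result yields $\mathcal P$ and has at most $\exp((\kappa+o(1))\sqrt N)$ arcs. If $L$ is variable, join the networks for $L=1,\dots,N$ in the same way. ∎

Table I collects the results of Sections 3–5.

**Table I.** Least Size of a Pure Dynamic Program over $F_1$ or $G$, for the Worst Attributes$^a$

| Capacities | Number of Groups | Size |
|---|---|---|
| $C\ge2$ levels | Given | $\Theta(N^{C+1}M)$ |
| $C\ge3$ levels | Variable | $\Theta(N^{C}M)$ |
| One level | Given | $\Omega(N^2)$ and $O(N^2M)$ |
| Two levels | Variable | $\Omega(N^2)$ and $O(N^2M)$ |
| Any tight list | Given | $D\exp(\pm o(\sqrt N))$ |
| Arbitrary | Given or variable | $\exp((\kappa+o(1))\sqrt N)$ |

$^a$ The row for tight lists holds for each list; the other rows give the worst case over lists. In the first four rows, $C$ is fixed and $M_0(C)\le M\le N$.

## 6. RELATED FORMULATIONS AND PROBLEMS

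One may try to avoid the recursion by writing a linear program. An *extended formulation* of $\mathcal P$ is a system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects onto the convex hull of $\mathcal P$. Its size is its number of inequalities. Dynamic programs give rise to such formulations (Martin, Rardin and Campbell 1990).

We use the following theorem of Rothvoss (2017). For even $n$, every extended formulation of the perfect matchings of the complete graph on $n$ vertices has size $2^{\Omega(n)}$.

**Theorem 4.** *Whether $L$ is given or variable, the least size of an extended formulation of $\mathcal P$ is $\exp(\Theta(\sqrt N))$ in the worst case over capacity lists.*

**Proof.** The unit flows in the network of Theorem 3 project onto the convex hull of $\mathcal P$. This gives the upper bound.

For the lower bound, let $n$ be the largest even integer with $(n/2)(6n+1)\le N$. Form $n/2$ blocks of $6n+1$ objects each. The list has one capacity $1$ for each leftover object, the capacities $n+1,\dots,2n$, and $n/2$ copies of $4n$. If $L$ is variable, extend it with further copies of $4n$.

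Allow the leftover objects only as singletons. In each block, allow only the intervals that occur when the block is cut into three successive groups of sizes
$$n+u,\qquad n+v,\qquad 4n+1-u-v\qquad(1\le u,v\le n).$$
The first group ends at a position in $(n,2n]$ and the second in $(2n,4n]$. Hence every partition into allowed intervals cuts each block in this form. The third size lies between $2n+1$ and $4n-1$. Such a partition is therefore feasible exactly when its $n$ first and second groups fit the capacities $n+1,\dots,2n$.

These feasible partitions form a face of $\mathcal P$. Pass to a further face by maximizing the total size of the first and second groups. Its members are the partitions in which each of the sizes $n+1,\dots,2n$ occurs exactly once.

The position and size of a second group determine $u$ and $v$. Map this interval to the edge $\{u,v\}$ if $u\ne v$, and map all other intervals to zero. This linear map takes the face onto the set of all perfect matchings on $\{1,\dots,n\}$. Passing to a face or to a linear image adds no inequalities. Since $n=\Theta(\sqrt N)$, Rothvoss's theorem gives the lower bound. ∎

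Theorem 2 also applies to sequencing. A tight list may be read as the processing times of jobs on one machine, with total length $N$ and no idle time. Let the cost of a job be an arbitrary function of its processing time and its completion time. The recursion over the numbers of completed jobs of each length is then optimal among pure dynamic programs, to within a factor $\exp(o(\sqrt N))$.

The lower bounds of Theorems 1–3 concern programs that serve a whole class of cost functions. They do not cover algorithms that subtract, that branch on cost comparisons, or that are designed for one particular $f$. Within the models studied here, we have not determined the dependence on $M$ in the third and fourth rows of Table I, or the constant in the exponent of Theorem 4.

## REFERENCES

ANILY, S., AND A. FEDERGRUEN. 1991. Structured Partitioning Problems. *Opns. Res.* **39**, 130–149.

BUTTKEWITZ, Y., C. ELSHOLTZ, K. FORD AND J.-C. SCHLAGE-PUCHTA. 2012. A Problem of Ramanujan, Erdős and Kátai on the Iterated Divisor Function. *Int. Math. Res. Notices* **2012**, 4051–4061. arXiv:1108.1815.

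HELD, M., AND R. M. KARP. 1962. A Dynamic Programming Approach to Sequencing Problems. *J. SIAM* **10**, 196–210.

JERRUM, M., AND M. SNIR. 1982. Some Exact Complexity Results for Straight-Line Computations over Semirings. *J. Assoc. Comput. Mach.* **29**, 874–897.

JUKNA, S. 2015. Lower Bounds for Tropical Circuits and Dynamic Programs. *Theory Comput. Syst.* **57**, 160–194.

JUKNA, S. 2023. *Tropical Circuit Complexity: Limits of Pure Dynamic Programming*. Springer, Cham.

KLUK, K., AND J. NEDERLOF. 2025. Lower Bounds on Pure Dynamic Programming for Connectivity Problems on Graphs of Bounded Path-Width. arXiv:2512.23121.

MARTIN, R. K., R. L. RARDIN AND B. A. CAMPBELL. 1990. Polyhedral Characterization of Discrete Dynamic Programming. *Opns. Res.* **38**, 127–138.

PRINS, C., P. LACOMME AND C. PRODHON. 2014. Order-First Split-Second Methods for Vehicle Routing Problems: A Review. *Transportation Res. C* **40**, 179–200.

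PSARAFTIS, H. N. 1980. A Dynamic Programming Approach for Sequencing Groups of Identical Jobs. *Opns. Res.* **28**, 1347–1359.

ROTHVOSS, T. 2017. The Matching Polytope Has Exponential Extension Complexity. *J. Assoc. Comput. Mach.* **64**, Article 41.

SCHNORR, C. P. 1976. A Lower Bound on the Number of Additions in Monotone Computations. *Theoret. Comput. Sci.* **2**, 305–315.
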